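# Sharp Limits on Operator Approximation in Primal–Dual Splitting for Coupled Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a primal–dual splitting algorithm in which the cocoercive operators are replaced, at iteration $n$, by approximations that are exact at one common point and have a $\kappa_n$-Lipschitz error. The known convergence theorem requires $(\kappa_n)$ to be summable. We consider the unrelaxed algorithm without additive errors, with nondecreasing metrics of bounded variation, and we measure $\kappa_n\in[0,1]$ in the metric of the algorithm. For nonincreasing $(\kappa_n)$, the components on which the cocoercive operators are uniformly monotone always converge strongly if and only if $\kappa_n\prod_{k<n}(1+\kappa_k)^4$ is bounded. If the approximations keep an admissible cocoercivity constant, the exact condition is $\kappa_n=o(n^{-4/5})$. For minimization problems with a strongly convex smooth term, the exponents $4$ and $4/5$ become $2$ and $2/3$. Necessity is shown by linear examples in Hilbert space. The exponents $2$ and $2/3$ are also shown to be optimal in finite dimension.

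**Keywords** coupled system · monotone inclusion · cocoercivity · operator approximation · primal–dual algorithm · counterexample

**Mathematics Subject Classification** 47H05 · 49M29 · 65K10 · 90C25

## 1 Introduction

The operators in a splitting method can often be evaluated only approximately. The classical convergence results allow a summable sequence of additive errors [1, 2]. For coupled inclusions, Attouch, Briceño-Arias and Combettes [3] allowed the cocoercive operator itself to change at each iteration. In their model, the error of the $n$th approximation vanishes at a point independent of $n$ and is $\kappa_n$-Lipschitz, with $\sum_n\kappa_n<+\infty$.

Vũ [4] combined this model with the primal–dual methods of [5–8] and the variable metric technique of [9]. Under the same summability condition, he proved weak convergence of the iterates and strong convergence of the components on which the cocoercive operators are demiregular, for instance uniformly monotone [4, Theorem 3.1 and Corollary 5.1].

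Nonsummable errors have been studied in other models. Errors relative to the step length are treated in [10], rates for objective values and ergodic gaps under additive errors are given in [11, 12], and a regularized inclusion is used in [13]. These works do not cover the model of [3, 4], where the error grows with the iterate. To our knowledge, no necessary and sufficient condition is known for that model.

We determine how far summability can be weakened in [4]. For weak convergence, or under demiregularity alone, no nonincreasing nonsummable sequence can be allowed (Remark 4.1). Under uniform monotonicity, summability is not needed. Set $\Pi_n:=\prod_{k<n}(1+\kappa_k)$. For Algorithm 3.1 below and nonincreasing $(\kappa_n)$, the exact conditions for strong convergence are as follows.

| | arbitrary approximations | cocoercive approximations |
|---|---|---|
| a uniformly monotone component | $\sup_n\kappa_n\Pi_n^4<+\infty$ | $\kappa_n=o(n^{-4/5})$ |
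| primal iterates, minimization with strongly convex smooth term | $\sup_n\kappa_n\Pi_n^2<+\infty$ | $\kappa_n=o(n^{-2/3})$ |

For $\kappa_n=c/(n+1)$, the first column reads $c\le 1/4$ and $c\le1/2$.

The counterexamples work in two stages. First, the approximations inflate a dual coordinate that does not affect the primal variables. Then, during about $1/\kappa_n$ steps, they transfer part of it into a direction that does. A stored amount $\rho$ produces a primal error of order $\rho\kappa_n^{1/4}$ if it can travel as a wave, and of order $\rho\kappa_n^{1/2}$ in the strongly convex case. The convergence theorem shows that nothing worse can happen.

Section 2 contains the problem and two lemmas. Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 treats minimization problems and gives the finite-dimensional example.

## 2 Problem Formulation and Technical Results

### 2.1 Problem Formulation

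We write [4, Problem 2.1] in product form and absorb its constant terms into $A$ and $B$.

**Problem 2.1** Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_m$ and $\mathcal G=\mathcal G_1\oplus\dots\oplus\mathcal G_s$ be real Hilbert spaces. Let $A\colon\mathcal H\rightrightarrows\mathcal H$ and $B\colon\mathcal G\rightrightarrows\mathcal G$ be maximally monotone, let $C\colon\mathcal H\to\mathcal H$ and $S\colon\mathcal G\to\mathcal G$ be $\beta$-cocoercive, and let $L\colon\mathcal H\to\mathcal G$ be bounded and linear. Find $(\bar x,\bar v)$ such that
$$-L^*\bar v\in A\bar x+C\bar x,\qquad L\bar x\in B\bar v+S\bar v .$$
The solution set $\Omega$ is assumed to be nonempty.

We call the problem *variational* if $A=\partial f$, $B=\partial g$, $C=\nabla\varphi$ and $S=\nabla\psi$ for proper lower semicontinuous convex functions $f,g,\varphi,\psi$. We call it *strongly variational* if, in addition, $\varphi$ is $\mu$-strongly convex on $\mathcal H$ for some $\mu>0$.

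**Notation and background.** We follow [16]. An operator $F$ is $\beta$-cocoercive if $\langle Fx-Fy,x-y\rangle\ge\beta\|Fx-Fy\|^2$ for all $x,y$. It is uniformly monotone at $\bar x$ if $\langle Fx-F\bar x,x-\bar x\rangle\ge\vartheta(\|x-\bar x\|)$ for all $x$, where $\vartheta$ is increasing and vanishes only at $0$. We set $J_A=(\mathrm{Id}+A)^{-1}$ and $\|z\|_W^2=\langle Wz,z\rangle$.

The $j$th blocks of $x$ and $C$ are $x^{(j)}$ and $C^{(j)}$. The primal and dual parts of $z\in\mathcal K:=\mathcal H\oplus\mathcal G$ are $z^x$ and $z^v$. Finally,
$$M(x,v):=(Ax+L^*v)\times(Bv-Lx),\qquad Q(x,v):=(Cx,Sv).$$
Then $M$ is maximally monotone, $Q$ is $\beta$-cocoercive, and $\Omega=\operatorname{zer}(M+Q)$.

### 2.2 Technical Results

The first lemma is a standard forward–backward estimate.

**Lemma 2.1** *Let $W\succeq\zeta\,\mathrm{Id}$ be bounded and self-adjoint on $\mathcal K$, with $2\beta\zeta>1$. Set $T=(W+M)^{-1}(W-Q)$, $G=\mathrm{Id}-T$ and $c=1-(2\beta\zeta)^{-1/2}$. Then $(W+M)^{-1}$ is nonexpansive from $\|\cdot\|_{W^{-1}}$ to $\|\cdot\|_W$, and for all $z,z'\in\mathcal K$,*
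$$\|Tz-Tz'\|_W^2\le\|z-z'\|_W^2-c\|Gz-Gz'\|_W^2-c\langle Qz-Qz',z-z'\rangle. \tag{1}$$

*Proof.* The first claim follows from the monotonicity of $M$ and the Cauchy–Schwarz inequality. Set $u=z-z'$, $d=Gz-Gz'$ and $q=Qz-Qz'$. Monotonicity of $M$ gives $\langle Wd-q,u-d\rangle\ge0$. Hence
$$\|u\|_W^2-\|u-d\|_W^2\ge\|d\|_W^2+2\langle q,u\rangle-2\langle q,d\rangle .$$
By cocoercivity,
$$2\langle q,d\rangle\le2\big(\langle q,u\rangle/(\beta\zeta)\big)^{1/2}\|d\|_W\le(1-c)\big(2\langle q,u\rangle+\|d\|_W^2\big),$$
and (1) follows. ∎

**Lemma 2.2** *Let $F$ be a single-valued monotone operator on a Hilbert space, uniformly monotone at $\bar x$. If $Fx_n\to F\bar x$, then $x_n\to\bar x$.*

*Proof.* Let $x=\bar x+tu$ with $\|u\|=1$ and $t\ge r>0$. Then
$$\|Fx-F\bar x\|\ge\langle Fx-F\bar x,u\rangle\ge\langle F(\bar x+ru)-F\bar x,u\rangle\ge\vartheta(r)/r>0 .$$
Hence, for each $r>0$, we have $\|x_n-\bar x\|<r$ for all large $n$. ∎

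## 3 Algorithm and Convergence

**Algorithm 3.1** Let $U_n$ and $V_n$ be bounded, self-adjoint and strongly positive operators on $\mathcal H$ and $\mathcal G$. Let $\tilde C_n\colon\mathcal H\to\mathcal H$ and $\tilde S_n\colon\mathcal G\to\mathcal G$. Starting from $z_0=(x_0,v_0)$, define $z_n=(x_n,v_n)$ by
$$\begin{aligned}x_{n+1}&=J_{U_nA}\big(x_n-U_n(L^*v_n+\tilde C_nx_n)\big),\\ v_{n+1}&=J_{V_nB}\big(v_n+V_n(L(2x_{n+1}-x_n)-\tilde S_nv_n)\big).\end{aligned}\tag{2}$$
Set $W_n(x,v)=(U_n^{-1}x-L^*v,\,V_n^{-1}v-Lx)$, $\tilde Q_n=(\tilde C_n,\tilde S_n)$ and $E_n=\tilde Q_n-Q$. We assume the following.

- (a) $W_n\succeq W_{n+1}\succeq\zeta\,\mathrm{Id}$ with $2\beta\zeta>1$, and $\eta_n:=\|W_n-W_{n+1}\|$ is summable.
- (b) There are $\hat z\in\mathcal K$ and $\kappa_n\in[0,1]$ such that, for all $n,z,z'$,
$$E_n\hat z=0,\qquad\|E_nz-E_nz'\|_{W_n^{-1}}\le\kappa_n\|z-z'\|_{W_n}.$$

**Remark 3.1**

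(a) This is [4, Algorithm 3.1] without relaxation or additive errors, and without summability of $(\kappa_n)$. The inequalities in condition (a) follow from the assumptions of [4, Theorem 3.1]; see [4, Eq. (27)]. Summability of $(\eta_n)$ is then automatic for scalar step sizes in each block, and in finite dimension.

(b) Condition (b) uses the same norm as [4, Eq. (43)]. An ordinary Lipschitz constant $\kappa$ of $E_n$ yields the constant $\kappa/\zeta$ in (b). Conversely, (b) yields the ordinary constant $\|W_0\|\kappa_n$. Thus the choice of norm matters for condition $(\mathrm A_p)$ below, but not for $(\mathrm B_p)$.

**Theorem 3.1** *Let $p=4$, or let $p=2$ and suppose that Problem 2.1 is strongly variational. Let $\bar z=(\bar x,\bar v)\in\Omega$, and suppose that in Algorithm 3.1 one of the following holds.*

- $(\mathrm A_p)$ $\ \sup_n\kappa_n\Pi_n^p<+\infty$.
- $(\mathrm B_p)$ *$\ \tilde Q_n$ is $\beta$-cocoercive for all large $n$, and $\kappa_n=o(n^{-p/(p+1)})$.*

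*Then the following hold.*

*(a) If $p=4$, then $Cx_n\to C\bar x$ and $Sv_n\to S\bar v$. Consequently, $x_n\to\bar x$ if $C$ is uniformly monotone at $\bar x$. Likewise, $x_n^{(j)}\to\bar x^{(j)}$ if $C^{(j)}$ depends only on $x^{(j)}$ and is uniformly monotone at $\bar x^{(j)}$. The same statements hold for $S$ and $(v_n)$.*

*(b) If $p=2$, then $x_n\to\bar x$.*

*Proof.* We bound an almost decreasing quantity by its recent averages, a familiar device for last-iterate estimates [14]. The letter $K$ denotes constants independent of the iteration indices.

Let $T_n$ and $G_n$ be the operators of Lemma 2.1 for $W=W_n$. Set $e_n=E_nz_n$ and $d_n=z_n-z_{n+1}$. As in [4, 6–8], (2) is equivalent to
$$W_nd_n-e_n-Qz_n\in Mz_{n+1}.\tag{3}$$
Define
$$r_n=\|z_n-\bar z\|_{W_n},\quad\sigma_n=\|G_nz_n\|_{W_n},\quad\varepsilon_n=\|e_n\|_{W_n^{-1}},\quad\delta_n=(r_n+\varepsilon_n)^2-r_{n+1}^2 .$$
We will construct numbers $\Gamma_n\ge0$ such that, for $n\ge1$,
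$$\Gamma_{n+1}\le K(\delta_n+\varepsilon_n^2),\qquad\Gamma_{n+1}\le(1+\eta_n/\zeta)^2(\Gamma_n+K\varepsilon_n^2),\tag{4}$$
and such that the conclusion follows from
$$r_n^{p-2}\,\Gamma_n\to0.\tag{5}$$

*Step 1: estimates for one iteration.* By Lemma 2.1, the vector $b_n:=z_{n+1}-T_nz_n$ satisfies $\|b_n\|_{W_n}\le\varepsilon_n$. Since $T_n\bar z=\bar z$, (1) gives
$$r_{n+1}\le\|z_{n+1}-\bar z\|_{W_n}\le\|T_nz_n-\bar z\|_{W_n}+\varepsilon_n\le r_n+\varepsilon_n,\qquad\delta_n\ge c\sigma_n^2 .\tag{6}$$

Set $\sigma_n'=\|G_nz_{n+1}\|_{W_n}$, $\sigma_n''=\|G_nz_{n+1}-G_nz_n\|_{W_n}$ and $\pi_n=\langle Qz_n-Qz_{n+1},d_n\rangle\ge0$. We have
$$T_nz_{n+1}-T_nz_n=b_n-G_nz_{n+1},\qquad z_{n+1}-z_n=b_n-G_nz_n .$$
Insert these in (1), expand the squares, and use $2\varepsilon_n\sigma_n''\le\frac c2(\sigma_n'')^2+\frac2c\varepsilon_n^2$. This yields
$$(\sigma_n')^2+\tfrac c2(\sigma_n'')^2+c\pi_n\le\sigma_n^2+\tfrac2c\varepsilon_n^2 .\tag{7}$$

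For $d=G_nz_{n+1}$ and $d'=G_{n+1}z_{n+1}$, monotonicity of $M$ gives $\langle W_nd-W_{n+1}d',d'-d\rangle\ge0$. Thus $\|d'-d\|_{W_{n+1}}^2\le\eta_n\|d\|\,\|d'-d\|$, and
$$\sigma_{n+1}\le(1+\eta_n/\zeta)\,\sigma_n' .\tag{8}$$

*Step 2: the case $p=4$.* Take $\Gamma_n=\sigma_n^2$. Then (4) follows from (6)–(8). By (1),
$$c\beta\|Qz_n-Q\bar z\|^2\le r_n^2-\|T_nz_n-\bar z\|_{W_n}^2\le2r_n\sigma_n .$$
Hence (5) and Lemma 2.2 imply (a).

*Step 3: the case $p=2$.* For $v\in\operatorname{dom}g$, set
$$\mathcal L(x,v)=f(x)+\varphi(x)+\langle Lx,v\rangle-g(v)-\psi(v).$$
Let $X(v)$ be the minimizer of $\mathcal L(\cdot,v)$, and let $\Phi(v)=-\mathcal L(X(v),v)$. For $n\ge1$, the number $\Delta_n:=\Phi(v_n)-\Phi(\bar v)$ is finite. Since $\mathcal L(\bar x,v_n)\le\mathcal L(\bar x,\bar v)=-\Phi(\bar v)$, strong convexity gives
$$\Delta_n\ge\tfrac\mu2\|X(v_n)-\bar x\|^2 .\tag{9}$$
If $z=(x,v)$ and $x'=(T_nz)^x$, then $U_n^{-1}(x-x')+Cx'-Cx$ is a subgradient of $\mathcal L(\cdot,v)$ at $x'$. Strong convexity therefore also gives
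$$\|x-X(v)\|\le K\|(G_nz)^x\| .\tag{10}$$

Set $y_n=W_nd_n-e_n$, so that $\|y_n\|+\|d_n\|\le K(\sigma_n+\varepsilon_n)$. By (3), $y_n^v+Lx_{n+1}-\nabla\psi(v_n)\in\partial g(v_{n+1})$. Convexity of $\psi$ and the descent lemma then give, for $v\in\operatorname{dom}g$,
$$\mathcal L(x_{n+1},v)-\mathcal L(x_{n+1},v_{n+1})\le\langle y_n^v,v_{n+1}-v\rangle+\tfrac1{2\beta}\|d_n^v\|^2 .\tag{11}$$

First take $v=v_n$. The function $\Phi-g-\psi=(f+\varphi)^*(-L^*\cdot)$ is convex and has the subgradient $-LX(v_{n+1})$ at $v_{n+1}$. Also, $V_n^{-1}\succeq\zeta\,\mathrm{Id}$. Hence
$$\Delta_{n+1}-\Delta_n\le-\big(\zeta-\tfrac1{2\beta}\big)\|d_n^v\|^2+\big\langle L\big(X(v_{n+1})-x_{n+1}+d_n^x\big)+e_n^v,\ d_n^v\big\rangle .$$
Since $G_nz_n=d_n+b_n$, (10) yields $\|X(v_{n+1})-x_{n+1}\|\le K(\sigma_n''+\|d_n^x\|+\varepsilon_n)$. Moreover, $\mu\|d_n^x\|^2\le\pi_n$. By Young's inequality,
$$\Delta_{n+1}\le\Delta_n+K\big((\sigma_n'')^2+\pi_n+\varepsilon_n^2\big).\tag{12}$$

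Next take $v=\bar v$. By (3), $y_n^x+Cx_{n+1}-Cx_n$ is a subgradient of $\mathcal L(\cdot,v_{n+1})$ at $x_{n+1}$. Strong convexity gives
$$\mathcal L(x_{n+1},v_{n+1})\le-\Phi(v_{n+1})+K(\sigma_n^2+\varepsilon_n^2),\qquad\mathcal L(x_{n+1},\bar v)\ge-\Phi(\bar v)+\tfrac\mu2\|x_{n+1}-\bar x\|^2 .$$
We also have
$$\langle y_n^v,v_{n+1}-\bar v\rangle\le\langle y_n,z_{n+1}-\bar z\rangle+\tfrac\mu2\|x_{n+1}-\bar x\|^2+\tfrac1{2\mu}\|y_n^x\|^2$$
and, by (6),
$$2\langle y_n,z_{n+1}-\bar z\rangle\le r_n^2-r_{n+1}^2+2\varepsilon_n(r_n+\varepsilon_n)=\delta_n+\varepsilon_n^2 .$$
Inserting these bounds in (11) and using $c\sigma_n^2\le\delta_n$, we obtain
$$\Delta_{n+1}\le K(\delta_n+\varepsilon_n^2).\tag{13}$$

Set $\Gamma_n=\Delta_n+K_0\sigma_n^2$, with $K_0$ so large that $K_0$ times (7) absorbs the terms $(\sigma_n'')^2$ and $\pi_n$ in (12). Then (4) follows from (6)–(8), (12) and (13). By (9) and (10), $\|x_n-\bar x\|^2\le K\Gamma_n$. Hence (5) implies (b).

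*Step 4: averaging.* Let $1\le\ell<N$. For each $n\in\{N-\ell,\dots,N-1\}$, apply the first inequality in (4) at $n$ and the second at $n+1,\dots,N-1$. Since $\sum_n\eta_n<+\infty$, averaging over $n$ gives
$$\Gamma_N\le K\Big(\frac1\ell\sum_{n=N-\ell}^{N-1}\delta_n+\sum_{n=N-\ell}^{N-1}\varepsilon_n^2\Big),\tag{14}$$
with $K$ independent of $\ell$ and $N$. Set $a=\|\bar z-\hat z\|_{W_0}$ and $R_n=r_n+a$. Condition (b) and (6) yield
$$\varepsilon_n\le\kappa_nR_n,\qquad0\le\delta_n\le(1+\kappa_n)^2R_n^2-R_{n+1}^2 .\tag{15}$$

*Step 5: proof of (5) under $(\mathrm A_p)$.* By (15), $h_n:=R_n^2/\Pi_n^2$ is nonincreasing, hence convergent. Moreover,
$$R_n\le R_0\Pi_n,\qquad\delta_n\le\Pi_{n+1}^2(h_n-h_{n+1}).$$
If $(\Pi_n)$ is bounded, then $\kappa_n\to0$, and (5) follows from (14) with $\ell=1$.

Suppose that $\Pi_n\to+\infty$, and let $b=\sup_n\kappa_n\Pi_n^p$. Then $\Pi_{n+1}^p-\Pi_n^p\le15b$. Fix $\lambda\in\,]0,1/(30b)]$ and take $\ell=\lfloor\lambda\Pi_N^p\rfloor$, so that $\ell\le\lambda+N/2$. For large $N$ and $N-\ell\le n<N$, we have $\Pi_n^p\ge\Pi_N^p/2$, and hence $\kappa_n\le2b\,\Pi_N^{-p}$. Thus (14) gives
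$$\Pi_N^{p-2}\Gamma_N\le K\Big(\frac2\lambda(h_{N-\ell}-h_N)+4b^2R_0^2\lambda\Big).$$
Letting $N\to+\infty$ and then $\lambda\to0$ proves (5).

*Step 6: proof of (5) under $(\mathrm B_p)$.* For large $n$, Lemma 2.1 applies with $\tilde Q_n$ in place of $Q$. The map $(W_n+M)^{-1}(W_n-\tilde Q_n)$ is therefore nonexpansive in $\|\cdot\|_{W_n}$, and it moves $\bar z$ by at most $a\kappa_n$. Hence $r_{n+1}\le r_n+a\kappa_n$, and
$$\bar R_N:=\max_{n\le N}R_n=o(N^{1/(p+1)}).$$
Take $\ell=\lfloor N^{p/(p+1)}\rfloor$. For large $N$, we have $\kappa_n\le1/\ell$ whenever $N-\ell\le n<N$. By (15), the two sums in (14) are at most $4\bar R_N^2$ and $\bar R_N^2/\ell$. Therefore $r_N^{p-2}\Gamma_N\le K\bar R_N^p/\ell\to0$. ∎

## 4 Sharpness of the Conditions

In all the examples,
$$U_n=\mathrm{Id},\quad V_n=\mathrm{Id},\quad\tilde C_n=C,\quad\|L\|\le\tfrac14,\quad\beta=\zeta=\tfrac34,\tag{16}$$
and $Q$ is in fact $1$-cocoercive. The metric $W_n=W$ is constant, with $\frac34\mathrm{Id}\preceq W\preceq\frac54\mathrm{Id}$. The examples satisfy every assumption of [4, Theorem 3.1] except summability of the Lipschitz constants of $\tilde S_n-S$.

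**Theorem 4.1** *There are three linear instances of Problem 2.1, with $A=0$, $B=0$ and $C^{(1)}x=x^{(1)}$, so that $\bar x^{(1)}=0$, of the following kinds:*

- (E1) *a strongly variational instance, for which we set $p=2$;*
- (E2) *an instance with $m=1$ and $C=\mathrm{Id}$, for which we set $p=4$;*
- (E3) *a variational instance with $m=2$, for which we set $p=4$.*

*For each of them there are $z_0\in\Omega$ and $c_1>0$ such that the following hold under (16), for every nonincreasing sequence $(\kappa_n)$ in $[0,1]$.*

*(a) If $\sup_n\kappa_n\Pi_n^p=+\infty$, there are operators $\tilde S_n$ satisfying condition (b) of Algorithm 3.1 for which $(x_n^{(1)})$ is unbounded.*

*(b) If $\Lambda:=\limsup_n n\kappa_n^{1+1/p}>0$, there are $\beta$-cocoercive operators $\tilde S_n$ satisfying that condition for which $\limsup_n\|x_n^{(1)}\|\ge c_1\Lambda$. In (E1) and (E3), they are gradients of convex quadratic functions.*

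Since $\Lambda=0$ is equivalent to $\kappa_n=o(n^{-p/(p+1)})$, Theorems 3.1 and 4.1 prove the four equivalences stated in the introduction. Examples (E2) and (E3) show that the exponent $p=2$ needs both the variational structure and strong convexity in all primal blocks.

Each instance is a direct sum of *cells*, which turn a dual perturbation into a primal error, and a *reservoir*, which supplies the perturbation.

### 4.1 The Cells

A cell has primal variables $(\xi,y)\in\mathbb R\oplus\mathcal Y$, a dual variable $v\in\mathcal V$, and operators
$$A=0,\quad B=0,\quad C(\xi,y)=(\xi,0),\quad L(\xi,y)=L_0y-\xi w .$$
The exact iteration is the linear map $T$ given by
$$\xi^+=\langle w,v\rangle,\qquad y^+=y-L_0^*v,\qquad v^+=v-Sv+L_0(2y^+-y)-(2\xi^+-\xi)w .\tag{17}$$

Fix a nonnegative $q\in C^2(\mathbb R)$ supported in $[0,1]$, with $\|q\|_{L^2}=1$. For an integer $\ell\ge1$ and $\theta\in\,]0,1/8]$, set $h=\theta\ell^{-1/2}$ and define $D$ on $L^2(\mathbb R)$ by
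$$Dv=\tfrac1{16}\big(v-v(\cdot-16h)\big).$$
Then $\|D\|\le1/8$ and $\langle Dv,v\rangle=8\|Dv\|^2$. The cell of size $\ell$ has the following data.

| | $\mathcal Y$ | $\mathcal V$ | $L_0$ | $S$ | $w$ |
|---|---|---|---|---|---|
| (E1) | $\{0\}$ | $\mathbb R$ | $0$ | $0$ | $\theta\ell^{-1/2}$ |
| (E2) | $\{0\}$ | $L^2(\mathbb R)$ | $0$ | $D$ | $\theta\ell^{-1/4}q$ |
| (E3) | $L^2(\mathbb R)$ | $L^2(\mathbb R)$ | $D$ | $0$ | $\theta\ell^{-1/4}q$ |

By Lemma 2.1, $T$ is nonexpansive in $\|\cdot\|_W$. Hence $\|T^k\|\le2$ for all $k$.

**Lemma 4.1** *One can choose $\theta$, independently of $\ell$, with the following property. For each $t\in\{1,\dots,\ell\}$, there is a unit vector $u_t\in\mathcal V$ such that the $\xi$-coordinate of $T^t(0,0,u_t)$ is at least $\theta\ell^{-1/p}/4$.*

*Proof.* We use the stability and consistency argument for difference schemes [15]. Set $q_n^\pm=q(\cdot+(t-1)h\mp nh)$. Define an approximate orbit $\check z_n=(\check\xi_n,\check y_n,\check v_n)$ by $\check\xi_0=0$, $\check\xi_{n+1}=\langle w,\check v_n\rangle$ and
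$$\text{(E1) }\ \check v_n=1;\qquad\text{(E2) }\ \check v_n=q_n^+;\qquad\text{(E3) }\ \check v_n=\tfrac12(q_n^-+q_n^+),\quad\check y_n=\tfrac12(q_n^--q_n^+).$$
In each case, $\check z_0=(0,0,u_t)$ for a unit vector $u_t$. Moreover, $0\le\check\xi_n\le\|w\|$ and $\langle w,\check v_{t-1}\rangle\ge\|w\|/2$.

For any translate $u$ of $q$, Taylor's formula shows that
$$Du-hu',\qquad D^*u+hu',\qquad DD^*u,\qquad u(\cdot\mp h)-u\pm hu'$$
have $L^2$-norm at most $8h^2\|q''\|$. Substituting in (17), we obtain in all three cases
$$\|T\check z_n-\check z_{n+1}\|\le K_1h^2+\|w\|(2\check\xi_{n+1}+\check\xi_n),$$
where $K_1$ depends only on $q$.

In (E1), the last terms have sum at most $3\ell\|w\|^2=3\theta^2$ over $n<\ell$. In (E2) and (E3), each pulse $q_n^\pm$ overlaps $q$ for at most $3/h$ values of $n$, so their sum is at most $9\|w\|^2/h=9\theta$. Consequently, for $n\le\ell$,
$$\|T^n\check z_0-\check z_n\|\le2(K_1\theta^2+9\theta).$$
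Choose $\theta$ so that the right-hand side is at most $1/4$. The $\xi$-coordinate of $T^t\check z_0$ is then at least $\langle w,\check v_{t-1}\rangle-\|w\|/4\ge\|w\|/4$. ∎

### 4.2 The Reservoir

The reservoir is a summand $\mathbb R^2$ of $\mathcal G$, with coordinates $(\omega,\rho)$, on which $L^*=0$ and $S(\omega,\rho)=(\omega,0)$. Thus $W$ acts as the identity on it. Let $\mathsf e_\omega,\mathsf e_\rho$ be its unit vectors. We take
$$z_0=(0,\mathsf e_\rho),\qquad\hat z=(0,\mathsf e_\omega).$$

In case (a) of Theorem 4.1, set $\Lambda=+\infty$. In case (b), replace $\kappa_n$ by $\min\{\kappa_n,(n+1)^{-3/5}\}$. This preserves monotonicity and the value of $\Lambda$, and $\tau_n:=\kappa_n/4$ then satisfies $\sum_n\tau_n^2\le1/2$. In both cases, $\sum_n\kappa_n=+\infty$.

We use two kinds of approximation.

**Charging steps.** The operator $S$ is changed only on the reservoir, where $\tilde S_n$ is the gradient of
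$$\tfrac12\omega^2-\tfrac12\kappa_n\rho^2\ \text{ in case (a)},\qquad\tfrac12(\omega+\tau_n\rho)^2-\tau_n\rho\ \text{ in case (b)}.$$
The error vanishes at $\mathsf e_\omega$. Its Lipschitz constant is $\kappa_n$ in case (a), and at most $\tau_n+\tau_n^2\le\kappa_n$ in case (b). In case (b), $\tilde S_n$ is cocoercive with constant $(1+\tau_n^2)^{-1}\ge\beta$. In the two cases, $\mathrm{Id}-\tilde S_n$ sends $(\omega,\rho)$ respectively to
$$\big(0,(1+\kappa_n)\rho\big)\qquad\text{and}\qquad\big(-\tau_n\rho,\ (1-\tau_n^2)\rho+\tau_n(1-\omega)\big).\tag{18}$$

**Transfer steps.** For a unit vector $u\in\mathcal G$ orthogonal to the reservoir, set
$$\tilde S_nv=Sv+\tfrac{\kappa_n}{16}\langle v,\mathsf e_\rho-u\rangle(\mathsf e_\rho-u).\tag{19}$$
The error vanishes at $\mathsf e_\omega$. It is self-adjoint and positive semidefinite, with norm $\kappa_n/8$. Hence condition (b) of Algorithm 3.1 holds, and $\tilde S_n$ is cocoercive with constant $(1+\kappa_n/8)^{-1}\ge\beta$.

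For large $N$, let $\ell(N)$ be the least $\ell$ such that $\sum_{n=N-\ell}^{N-1}\kappa_n\ge1$. Then $N-\ell(N)\to+\infty$. Transfers take place in windows
$$I_j=\{N_j-\ell_j,\dots,N_j-1\},\qquad j\ge1,$$
where $\ell_j=\ell(N_j)$, $N_0=0$ and $N_j-\ell_j\ge N_{j-1}$. All other steps are charging steps. By construction,
$$1\le\sum_{n\in I_j}\kappa_n\le2,\qquad\ell_j\kappa_{N_j}\le2 .\tag{20}$$

The following sequence will be a lower bound for $\rho_n$. Set $\underline\rho_0=1$ and
$$\underline\rho_{n+1}=\begin{cases}(1-\kappa_n/8)\,\underline\rho_n&\text{at a transfer step},\\(1+\kappa_n)\,\underline\rho_n&\text{at a charging step, in case (a)},\\(1-\tau_n^2)\,\underline\rho_n+\tau_n&\text{at a charging step, in case (b)}.\end{cases}$$
Let $P_j=\underline\rho_{N_j}$. This number depends only on $(\kappa_n)$ and the first $j$ windows, and $\underline\rho_n\ge P_j>0$ for $N_j-\ell_j\le n\le N_j$.

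**Lemma 4.2** *Given $N_0,\dots,N_{j-1}$ and a real number $\lambda<\Lambda$, one can choose $N_j$ so that $P_j\ell_j^{-1/p}\ge\lambda/16$.*

*Proof.* Write $N=N_j$. By (20), $P_j\ge\frac34\underline\rho_{N-\ell_j}$ and $\ell_j^{-1/p}\ge\kappa_N^{1/p}/\sqrt2$.

In case (a), $\underline\rho_{N-\ell_j}\ge e^{-2}P_{j-1}\Pi_N/\Pi_{N_{j-1}}$. The claim follows because $\kappa_N^{1/p}\Pi_N$ is unbounded.

In case (b), $\prod_n(1-\tau_n^2)\ge1/2$, so $\underline\rho_{N-\ell_j}\ge\frac18\big((N-N_{j-1})\kappa_N-2\big)$. Therefore
$$P_j\ell_j^{-1/p}\ge\tfrac1{16}\big(N\kappa_N^{1+1/p}-(N_{j-1}+2)\kappa_N^{1/p}\big).$$
Since $\kappa_N\to0$, the right-hand side has upper limit $\Lambda/16$. ∎

### 4.3 Proof of Theorem 4.1

Take the direct sum of the reservoir and countably many copies of the cell of each size. The coordinates $\xi$ form $\mathcal H_1$. In (E3), the coordinates $y$ form $\mathcal H_2$. This instance does not depend on $(\kappa_n)$.

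Choose the windows by Lemma 4.2, with numbers $\lambda_j\uparrow\Lambda$. Assign to $I_j$ a previously unused cell of size $\ell_j$. At step $n\in I_j$, use (19) with the vector $u=u_{N_j-n}$ of that cell. The cell is in state $0$ until its window begins.

We show by induction that $\omega_n\le0$ and $\rho_n\ge\underline\rho_n$. By (18), charging steps preserve these inequalities. Consider a window $I_j$, and set
$$\rho_*=\rho_{N_j-\ell_j}\ge P_j,\qquad m_n=\tfrac{\kappa_n}{16}\big(\rho_n-\langle v_n,u_{N_j-n}\rangle\big),\qquad\Sigma_n=\sum_{k\in I_j,\,k<n}m_k .$$
Step $n\in I_j$ sets $\omega$ to $0$ and subtracts $m_n$ from $\rho$. In the assigned cell, it applies $T$ and then adds $m_n(0,0,u_{N_j-n})$.

Suppose that the earlier $m_k$ in this window are nonnegative and that $\Sigma_n\le\rho_*/6$. Then $\rho_n=\rho_*-\Sigma_n$ and $|\langle v_n,u_{N_j-n}\rangle|\le2\Sigma_n$. Hence
$$\tfrac1{32}\kappa_n\rho_*\le m_n\le\tfrac7{96}\kappa_n\rho_*\le\tfrac18\kappa_n\rho_n .\tag{21}$$
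By (20), these bounds up to index $n$ give $\Sigma_{n+1}\le7\rho_*/48\le\rho_*/6$. Thus (21) holds throughout the window, and $\rho_n\ge\underline\rho_n$ is preserved.

At time $N_j+1$, the state of the cell is $\sum_{n\in I_j}m_nT^{N_j-n}(0,0,u_{N_j-n})$. Lemma 4.1, (20) and (21) yield
$$\|x^{(1)}_{N_j+1}\|\ge\frac\theta4\,\ell_j^{-1/p}\sum_{n\in I_j}m_n\ge\frac\theta{128}P_j\ell_j^{-1/p}\ge\frac{\theta\lambda_j}{2048}.$$
This proves (a) and (b), with $c_1=\theta/2048$. ∎

**Remark 4.1** Let $(\kappa_n)$ be nonincreasing and nonsummable. Then $\min\{\kappa_n,(n+1)^{-3/5}\}$ is nonsummable too: otherwise it would be $o(1/n)$, and hence eventually equal to $\kappa_n$. If only the convex charging steps are used, then $\rho_n\ge\frac12\sum_{k<n}\tau_k\to+\infty$. Thus the weak convergence in [4, Theorem 3.1(a)] fails.

The reservoir may also be regarded as a separate dual block. It is finite-dimensional, so $S$ is demiregular on it. Hence uniform monotonicity cannot be replaced by demiregularity in Theorem 3.1(a).

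## 5 Application to Minimization Problems

A variational instance of Problem 2.1 is the optimality system of
$$\underset{x\in\mathcal H}{\text{minimize}}\quad f(x)+\varphi(x)+(g+\psi)^*(Lx).$$
This includes [4, Problem 5.1]. In [4, Algorithm 5.1], the operators $\tilde C_n$ and $\tilde S_n$ are gradients of convex functions. We call such approximations *convex*.

**Corollary 5.1** *Let $(\kappa_n)$ be nonincreasing in $[0,1]$. Consider all runs of Algorithm 3.1 on variational instances, with convex approximations and these constants.*

*(a) The following property holds if and only if $\kappa_n=o(n^{-4/5})$: whenever $\varphi(x)=\sum_i\varphi_i(x^{(i)})$ and $\varphi_j$ is uniformly convex, $x_n^{(j)}\to\bar x^{(j)}$.*

*(b) The following property holds if and only if $\kappa_n=o(n^{-2/3})$: whenever $\varphi$ is strongly convex, $x_n\to\bar x$.*

*Proof.* Choose $\beta'<\beta$ with $2\beta'\zeta>1$. The operator $\tilde Q_n$ is the gradient of a convex function and is $(\beta^{-1}+\|W_0\|\kappa_n)$-Lipschitz. If $\kappa_n\to0$, the Baillon–Haddad theorem [16] shows that it is $\beta'$-cocoercive for large $n$. Moreover, the gradient of a uniformly convex function is uniformly monotone. Sufficiency therefore follows from Theorem 3.1, with $\beta'$ in place of $\beta$. Necessity follows from Theorem 4.1(b), using (E3) for (a) and (E1) for (b). ∎

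For $p=2$, a single convex cone can replace the infinite family of cells.

**Theorem 5.1** *Let $(\kappa_n)$ be nonincreasing in $[0,1]$, and suppose that*

*(a) $\sup_n\kappa_n\Pi_n^2=+\infty$, or*

*(b) $\sup_nn^{2/3}\kappa_n=+\infty$.*

*Then there is a strongly variational instance, depending on $(\kappa_n)$, with $\mathcal H=\mathbb R$ and $\mathcal G=\mathbb R^4$, and a run of Algorithm 3.1 satisfying (16), for which $(x_n)$ is unbounded. In case (b), the approximations are convex.*

*Proof.* Use the corresponding case of Section 4.2, with $p=2$ and $\Lambda=+\infty$. By Lemma 4.2, the windows can be chosen so that
$$P_j^2\ge8^j\ell_j,\qquad P_j\ge8P_{j-1}.$$
Then $a_j:=4^{-j}P_j/j$ is nondecreasing in $j\ge1$.

Write $v=(\omega,\rho,\alpha,\gamma)$, and consider the closed convex cone
$$Z=\{v\in\mathbb R^4:\ \gamma\ge0,\ \ \alpha\le a_j\gamma+4^{-j}\rho\ \text{ for all }j\ge1\}.$$
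Let $f=0$, $\varphi(x)=x^2/2$, $\psi(v)=\omega^2/2$ and $Lx=(0,0,0,-x/4)$, and let $g$ be the indicator function of $Z$. Then $z_0\in\Omega$. Use (19) with $u=\mathsf e_\alpha$ at every transfer step.

Iteration (2) gives $x_{n+1}=\gamma_n/4$, and $v_{n+1}$ is the projection onto $Z$ of
$$\tilde v_n=v_n-\tilde S_nv_n+L(2x_{n+1}-x_n).$$
Set $\nu_n=v_{n+1}-\tilde v_n$. Then $\langle\nu_n,d\rangle\ge0$ for every feasible direction $d$ of $Z$ at $v_{n+1}$. The directions $\pm\mathsf e_\omega$, $\mathsf e_\rho$ and $-\mathsf e_\rho-\mathsf e_\alpha$ are always feasible, so
$$\nu_n^\omega=0,\qquad\nu_n^\rho\ge0,\qquad\nu_n^\rho+\nu_n^\alpha\le0 .\tag{22}$$

Before the projection, a transfer step moves the amount $m_n=\kappa_n(\rho_n-\alpha_n)/16$ from $\rho$ to $\alpha$. We claim that
$$\omega_n\le0,\qquad\rho_n\ge\underline\rho_n,\qquad\alpha_n\ge0 .$$
Suppose that these hold at $n$. The first two then hold at $n+1$ by (18), (19) and (22). The $\alpha$-coordinate of $\tilde v_n$ is nonnegative. If $\alpha_{n+1}$ were negative, $\mathsf e_\alpha$ would be feasible at $v_{n+1}$ and would give $\nu_n^\alpha\ge0$, a contradiction. This proves the claim.

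Suppose now that $(x_n)$ is bounded, so that $0\le\gamma_n\le H$ for some $H$. Then
$$\nu_n^\gamma=\gamma_{n+1}-\tfrac78\gamma_n-\tfrac14x_n\le H .$$
Let $j\ge\max\{H,1\}$. For $N_j-\ell_j\le n\le N_j$, we have $\rho_n\ge P_j$, and hence
$$\alpha_n\le a_jH+4^{-j}\rho_n\le2\cdot4^{-j}\rho_n .\tag{23}$$
At these points, the constraints with indices smaller than $j$ hold strictly. Since $(a_i)$ is nondecreasing, the direction $a_j\mathsf e_\alpha+\mathsf e_\gamma$ is feasible. Therefore $\nu_n^\alpha\ge-H/a_j$ for $n\in I_j$.

By (22), $\rho_n+\alpha_n$ does not increase during the window. Together with (23), this gives, for $n\in I_j$,
$$\rho_{N_j}\le2\rho_n,\qquad m_n\ge\kappa_n\rho_n/32\ge\kappa_n\rho_{N_j}/64 .$$
Summing $\alpha_{n+1}=\alpha_n+m_n+\nu_n^\alpha$ over $I_j$, we get
$$2\cdot4^{-j}\rho_{N_j}\ge\alpha_{N_j}\ge\frac{\rho_{N_j}}{64}-\frac{H\ell_j}{a_j}.$$
Dividing by $\rho_{N_j}\ge P_j$ yields $1/64\le2\cdot4^{-j}+Hj2^{-j}$, which is false for large $j$. ∎

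## 6 Conclusions

For nonincreasing Lipschitz constants, we have found the exact accuracy that Algorithm 3.1 needs for strong convergence under uniform monotonicity and under strong convexity. The counterexamples also apply to the more general algorithm of [4]. The convergence theorem has been proved only without relaxation and additive errors, and for metrics of bounded variation. We do not know whether the exponent $p=4$ can be lowered in a fixed finite dimension, or whether $\kappa_n=O(n^{-2/3})$ suffices there in Corollary 5.1(b).
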